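# A short proof of the operator sampling theorem of Pfander and Walnut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfander and Walnut characterized the measurable sets $S$ for which Hilbert–Schmidt operators with spreading support in $S$ are determined by their response to a periodically weighted delta train, provided the Gabor matrix of the weights has full spark. We give a short, self-contained proof of this theorem. Its analytic part is one change of variables followed by Parseval's identity. The same computation gives a reconstruction series that converges unconditionally in $L^2$ for every admissible $S$. For rectifiable sets of bounded delay this is their formula, with its offset terms corrected. For unbounded delay the terms must in general be reindexed, as an example shows. We also give a short Newton polygon proof of Malikiosis's theorem that full spark weights exist for every period, together with a version for weights of small support.

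## I. Introduction

This paper gives a simpler proof of the central result of [11], which describes the operator Paley–Wiener spaces that a periodically weighted delta train identifies. The proof is contained in Sections III-A and III-B and uses only measure theory, Fourier series and linear algebra. The later subsections derive the reconstruction formulas and construct weights satisfying the hypothesis of the theorem. No result from the literature on operator sampling is assumed.

### A. Identification by delta trains

Fix $T>0$, $L\in\mathbb N$ and $c\in\mathbb C^L$. Vectors in $\mathbb C^L$ are regarded as $L$-periodic sequences. We write
$$g=\sum_{n\in\mathbb Z}c_n\delta_{nT},\qquad \Omega=\frac1{LT},\qquad \omega=e^{2\pi i/L}.$$

**Definition 1.1.** The train $g$ *identifies* a class $\mathcal H$ of Hilbert–Schmidt operators on $L^2(\mathbb R)$ if there are $0<A\le B<\infty$ such that
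$$A\|H_1-H_2\|_{HS}\le\|H_1g-H_2g\|_{L^2}\le B\|H_1-H_2\|_{HS}$$
for all $H_1,H_2\in\mathcal H$. For a linear class it suffices to take $H_2=0$.

### B. Spreading functions and operator Paley–Wiener spaces

The *impulse response* $h$ and the *spreading function* $\eta$ of a Hilbert–Schmidt operator $H$ are defined by
$$Hf(x)=\int h(x,t)f(x-t)\,dt,\qquad h(x,t)=\int\eta(t,\nu)e^{2\pi i\nu(x-t)}\,d\nu .$$
The map $\eta\mapsto h$ is unitary on $L^2(\mathbb R^2)$, and $\|H\|_{HS}=\|\eta\|_{L^2}$.

**Definition 1.2.** For measurable $S\subseteq\mathbb R^2$, the space $OPW^2(S)$ consists of the Hilbert–Schmidt operators whose spreading function vanishes a.e. outside $S$.

The response of $H$ to $g$ is
$$Hg(x)=\sum_{n\in\mathbb Z}c_n\int\eta(x-nT,\nu)\,e^{2\pi i\nu nT}\,d\nu. \tag{1}$$
If $\eta\in L^1$, this converges absolutely for a.e. $x$, because $\sum_n\int|\eta(x-nT,\nu)|\,d\nu$ has integral $\|\eta\|_{L^1}$ over each interval of length $T$. So (1) is defined on all of $OPW^2(S)$ when $|S|<\infty$.

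**Remark 1.3.** Whenever identification fails below, and in particular whenever $|S|=\infty$, we exhibit $H\ne0$ with $Hg=0$ whose spreading function is bounded and supported in a compact subset of $S$. The characterization therefore does not depend on how (1) is extended to nonintegrable $\eta$. It also holds if Definition 1.2 is phrased with closed supports.

### C. Relation to other work

Kailath [5] and Bello [1] argued that a channel can be measured when its spreading support has area less than one. Rigorous versions are due to Kozek and Pfander [6] for rectangles and to Pfander and Walnut [9] for general compact sets. The latter paper introduced periodic weights and the reduction to a finite Gabor matrix. The history is surveyed in [12].

In [11] this reduction is obtained by applying the Zak transform to $Hg$, through five lemmas and a quasi-periodization of $\eta$. The reconstruction formulas then need a further computation, and a partition lemma in the nonrectifiable case. Heckel and Bölcskei [3] give a shorter derivation for unions of boxes inside one period rectangle, using the Zak transform and Poisson summation.

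The closest predecessor of our argument is the proof of Hong and Pfander [4, Theorem 3.1]. They use Fourier series for a single rectangle, where the responses to different impulses do not overlap. We observe that overlap does no harm if one uses $L$ Fourier series, one for each residue class modulo $L$. Similar splittings are familiar from multiband sampling [2].

The resulting linear system is that of [9], [11], and the linear algebra applied to it follows [11]. The simplification lies in how the system is reached. We build a vector function from $\eta$ and recognize the output as its Fourier coefficients. This needs no Zak transform theory, Poisson summation or quasi-periodization. It treats unbounded and shifted supports directly, and it turns the two geometric conditions of [11] into a single independence condition.

Full spark weights were found for prime $L$ by Lawrence, Pfander and Walnut [7] and for all $L$ by Malikiosis [8]. From [8] we take the window $(\xi^{n^2})$ and the use of Vandermonde matrices on consecutive rows. That proof isolates a monomial of a determinant by means of a cyclic normalization and the equality case of the rearrangement inequality. We instead apply the classical Newton polygon idea to a linear relation and count zeros. Our argument also covers windows of small support, which were treated for prime $L$ in [10].

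## II. Main results

### A. Gabor matrices and the basic identity

**Definition 2.1.** For $\lambda=(q,m)\in\mathbb Z^2$ define $c^\lambda\in\mathbb C^L$ by
$$c^\lambda_p=c_{p-q}\,\omega^{m(p-q)}.$$
This vector depends only on $\lambda$ modulo $L$. The *Gabor matrix* $G(c)$ has the $L^2$ columns $c^\lambda$, $\lambda\in\{0,\dots,L-1\}^2$. It has *full spark* if any $L$ of its columns are linearly independent.

These columns agree with those in [11] up to unimodular factors.

Fix any $(t_0,\nu_0)\in\mathbb R^2$ and put $R=[t_0,t_0+T)\times[\nu_0,\nu_0+\Omega)$. Every point of the plane has a unique representation
$$z_\lambda=(t+qT,\ \nu+m\Omega),\qquad z=(t,\nu)\in R,\quad\lambda=(q,m)\in\mathbb Z^2.$$
For $\eta\in L^1\cap L^2$ define functions on $R$ by
$$u_\lambda(z)=e^{-2\pi i\nu qT}\eta(z_\lambda),\qquad F(z)=\sum_{\lambda\in\mathbb Z^2}u_\lambda(z)\,c^\lambda .$$
Then $F\in L^1(R,\mathbb C^L)$, and
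$$\|H\|_{HS}^2=\int_R\sum_\lambda|u_\lambda(z)|^2\,dz. \tag{2}$$

**Lemma 2.2.** *For every $p\in\mathbb Z$ and a.e. $t\in[t_0,t_0+T)$,*
$$Hg(t+pT)=\int_{\nu_0}^{\nu_0+\Omega}F_p(t,\nu)\,e^{2\pi i\nu pT}\,d\nu. \tag{3}$$
*If $F\in L^2(R,\mathbb C^L)$, then*
$$\|Hg\|_{L^2}^2=\Omega\int_R\|F(z)\|^2\,dz, \tag{4}$$
*and $F$ has the orthogonal expansion*
$$\Omega F(t,\nu)=\sum_{k\in\mathbb Z}Hg(t+kT)\,e^{-2\pi i\nu kT}\,\mathbf e_k, \tag{5}$$
*where $\mathbf e_k$ is the standard basis vector of $\mathbb C^L$ with index $k$ modulo $L$.*

The next theorem supplies suitable weights. The case $K=L$ is Malikiosis's theorem.

**Theorem 2.3.** *Let $1\le K\le L$ and*
$$c(\xi)=(1,\xi,\xi^4,\dots,\xi^{(K-1)^2},0,\dots,0)\in\mathbb C^L.$$
*For all but finitely many $\xi\in\mathbb C$, and for every transcendental $\xi$, any $K$ columns of $G(c(\xi))$ are linearly independent. The windows in $\mathbb C^K\times\{0\}$ with this property form a dense open subset of that space.*

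### B. Characterization of identifiable supports

For $S\subseteq\mathbb R^2$ and $z\in R$ let
$$\Lambda(z)=\{\lambda\in\mathbb Z^2: z_\lambda\in S\}.$$
The equivalence of (i)–(iii) below is [11, Theorem 2.8].

**Theorem 2.4.** *Let $S\subseteq\mathbb R^2$ be measurable and let $G(c)$ have full spark. The following are equivalent.*

*(i) The map $H\mapsto Hg$ is injective on $OPW^2(S)$.*

*(ii) The train $g$ identifies $OPW^2(S)$.*

*(iii) Almost everywhere,*
$$\sum_{k,\ell}\chi_{S+(kLT,\,\ell/T)}\le1\qquad\text{and}\qquad\sum_{k,\ell}\chi_{S+(kT,\,\ell\Omega)}\le L. \tag{6}$$

*(iv) For a.e. $z\in R$, the indexed family $(c^\lambda)_{\lambda\in\Lambda(z)}$ is linearly independent.*

*Conditions (i), (ii) and (iv) are equivalent for every $c\in\mathbb C^L$, without the spark assumption.*

### C. Reconstruction formulas

Assume (iv). For $\lambda\in\Lambda(z)$ choose $b^\lambda(z)\in\mathbb C^L$, bounded and measurable in $(z,\lambda)$, such that
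$$\Omega\sum_{p=0}^{L-1}b^\lambda_p(z)\,c^\mu_p=\delta_{\lambda\mu}\qquad(\lambda,\mu\in\Lambda(z)). \tag{7}$$
Such a choice exists: fix one left inverse for each of the finitely many independent sets of columns of $G(c)$, and use its rows divided by $\Omega$. Put
$$\beta_k(z_\lambda)=\omega^{m(k-q)}\,b^\lambda_k(z)\quad\text{for }\lambda=(q,m)\in\Lambda(z),$$
put $\beta_k=0$ outside $S$, and let
$$\Psi_k(t,s)=\int\beta_k(t,\nu)e^{2\pi i\nu s}\,d\nu.$$

**Theorem 2.5.** *If (iv) holds, then every $H\in OPW^2(S)$ satisfies*
$$h(x,t)=\sum_{k\in\mathbb Z}Hg\big(t-(q-k)T\big)\,\Psi_k\big(t,\,x-t+(q-k)T\big), \tag{8}$$
*where $q=\lfloor (t-t_0)/T\rfloor$. The series converges unconditionally in $L^2(\mathbb R^2)$.*

For $\gamma\in\{0,\dots,L-1\}^2$ let $S_\gamma$ be the set of points $z_\lambda\in S$ with $\lambda\equiv\gamma$ modulo $L$. We call $S$ *rectifiable* if the first inequality in (6) holds and $S=\bigcup_{\gamma\in\Gamma}S_\gamma$ for some $\Gamma$ with at most $L$ elements. This includes every $S$ for which $S-(t_0,\nu_0)$ has a $(T,L)$-rectification in the sense of [11].

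**Corollary 2.6.** *Let $S$ be measurable and rectifiable, and let $G(c)$ have full spark. Choose $b^\gamma\in\mathbb C^L$ with $\Omega\sum_{p=0}^{L-1}b_p^\gamma c_p^{\gamma'}=\delta_{\gamma\gamma'}$ for $\gamma,\gamma'\in\Gamma$, and put $\Phi_\gamma(t,s)=\int\chi_{S_\gamma}(t,\nu)e^{2\pi i\nu s}d\nu$. Then for $H\in OPW^2(S)$,*
$$h(x,t)=\sum_{k\in\mathbb Z}\ \sum_{(q,m)\in\Gamma}b^{(q,m)}_k\,\omega^{-m(q-k)}\,Hg\big(t-(q-k)T\big)\,\Phi_{(q,m)}\big(t,\,x-t+(q-k)T\big). \tag{9}$$
*The series converges unconditionally in $L^2(\mathbb R\times J)$ for every bounded interval $J$. It converges unconditionally in $L^2(\mathbb R^2)$ if $S$ has bounded delay, that is, bounded projection to the $t$-axis. For arbitrary delay it does so after $k$ is replaced by $k-L\lfloor(t-t_0)/(LT)\rfloor$.*

**Remark 2.7.** Corollary 2.6 corresponds to [11, Theorem 2.15], with two corrections.

(1) The formula printed there has an extra factor $e^{2\pi i(t+t_0)\nu_0}$ and an extra shift by $t_0$. For $(t_0,\nu_0)=(0,0)$ it agrees with (9). Otherwise these terms should be omitted. Indeed, for $L=1$ and $S=R$, formula (9) shows that the printed right side is a constant multiple of $e^{2\pi i(t+t_0)\nu_0}h(x-t_0,t)$.

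(2) Unconditional convergence in $L^2(\mathbb R^2)$ is asserted there without a bound on the delay and without reindexing. The following example shows that one of the two is needed.

**Example 2.8.** Let $T=L=c=1$, $(t_0,\nu_0)=(0,0)$, and
$$S=\bigcup_{j\ge1}\,[4^j,4^j+1)\times\Big[\frac1{j+1},\frac1j\Big).$$
This set is rectifiable, but for some $H\in OPW^2(S)$ the series (9) does not converge unconditionally in $L^2(\mathbb R^2)$.

### D. Compact supports and unknown supports

Theorems 2.3 and 2.4 give the sufficiency of Bello's area condition, with explicit weights.

**Corollary 2.9.** *Let $S$ be compact with $|S|<\sigma\le1$, and let $\xi$ be transcendental. For all large $L$, the train with $T=L^{-1/2}$, $K=\lfloor\sigma L\rfloor$ and $c=c(\xi)$ identifies $OPW^2(S)$.*

For unknown supports, fix a measurable fundamental domain $D$ of $LT\mathbb Z\times T^{-1}\mathbb Z$ and an integer $N\ge0$. Let $\mathcal H_N$ be the union of the spaces $OPW^2(S)$ over all measurable $S\subseteq D$ with $\#\Lambda(z)\le N$ a.e.

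**Corollary 2.10.** *Let $L\ge2$ and let $G(c)$ have full spark. If $2N\le L$, then $g$ identifies $\mathcal H_N$. If $2N>L$, then $H\mapsto Hg$ is not injective on $\mathcal H_N$.*

With $N=\lfloor\Delta L\rfloor$ this is [11, Theorem 2.26] for odd $L\ge3$; see also [3]. For even $L$ the exact condition is $\Delta<\frac12+\frac1L$, slightly weaker than the one stated in [11].

## III. Proofs of Theorems

### A. Proof of Lemma 2.2

In (1) put $x=t+pT$ and $n=p-q$, and cut the frequency axis into intervals of length $\Omega$:
$$Hg(t+pT)=\sum_{q,m}c_{p-q}\int_{\nu_0}^{\nu_0+\Omega}\eta(t+qT,\nu+m\Omega)\,e^{2\pi i(\nu+m\Omega)(p-q)T}\,d\nu .$$
Since $\Omega T=1/L$, the exponential equals $e^{2\pi i\nu pT}e^{-2\pi i\nu qT}\omega^{m(p-q)}$. Absolute convergence lets us sum under the integral, which gives (3).

Fix $r\in\{0,\dots,L-1\}$. The functions $e^{-2\pi i\nu pT}$, $p\in r+L\mathbb Z$, form an orthogonal basis of $L^2(\nu_0,\nu_0+\Omega)$, each with squared norm $\Omega$. For these $p$ we have $F_p=F_r$, so by (3) the numbers $Hg(t+pT)$ are the inner products of $F_r(t,\cdot)$ with this basis. Parseval's identity, integrated in $t$ and summed over $r$, gives (4). The corresponding basis expansions give (5). ∎

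### B. Proof of Theorem 2.4

**(iii)⇔(iv).** The first inequality in (6) says that, for a.e. $z$, no two elements of $\Lambda(z)$ are congruent modulo $L$. The second says that $\#\Lambda(z)\le L$. Together they say that $(c^\lambda)_{\lambda\in\Lambda(z)}$ lists at most $L$ columns of $G(c)$, none of them twice. Under full spark this is equivalent to independence. The spark assumption is not used again.

**(iv)⇒(ii).** We have $|S|=\int_R\#\Lambda(z)\,dz\le L|R|=1$, so $\eta\in L^1$ for each $H\in OPW^2(S)$. The matrix $G(c)$ has only finitely many independent sets of columns, and $u_\lambda(z)=0$ for $\lambda\notin\Lambda(z)$. Hence there are $0<A\le B<\infty$, depending only on $c$, such that
$$A^2\sum_\lambda|u_\lambda(z)|^2\le\|F(z)\|^2\le B^2\sum_\lambda|u_\lambda(z)|^2\qquad\text{a.e.}$$
Integrating and using (2) and (4), we obtain
$$A\sqrt\Omega\,\|H\|_{HS}\le\|Hg\|_{L^2}\le B\sqrt\Omega\,\|H\|_{HS}. \tag{10}$$

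**(ii)⇒(i)** is immediate.

**(i)⇒(iv).** Suppose (iv) fails. There are only countably many finite subsets of $\mathbb Z^2$. So there are a finite $\Gamma\subset\mathbb Z^2$, a nontrivial relation $\sum_{\lambda\in\Gamma}a_\lambda c^\lambda=0$, and a compact $E\subseteq R$ of positive measure such that $\Gamma\subseteq\Lambda(z)$ for all $z\in E$.

Define $\eta$ by $u_\lambda=a_\lambda\chi_E$ for $\lambda\in\Gamma$ and $u_\lambda=0$ otherwise. Then $\eta$ is nonzero, bounded, and supported in a compact subset of $S$. Since $F=0$, equation (3) gives $Hg=0$. ∎

### C. Proof of Theorem 2.5 and Corollary 2.6

For $V\in L^2(R,\mathbb C^L)$ define a function $\mathcal BV$, vanishing outside $S$, by
$$(\mathcal BV)(z_\lambda)=e^{2\pi i\nu qT}\sum_{p=0}^{L-1}b^\lambda_p(z)V_p(z),\qquad\lambda=(q,m)\in\Lambda(z).$$
The operator $\mathcal B$ is bounded into $L^2(\mathbb R^2)$, because the $b^\lambda$ are bounded and $\#\Lambda(z)\le L$. By (7), $\mathcal B(\Omega F)=\eta$.

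Apply $\mathcal B$ to the orthogonal series (5). The value of the $k$th term at $z_\lambda$ is $b_k^\lambda(z)Hg(t+kT)e^{2\pi i\nu(q-k)T}$. Renaming the coordinates of $z_\lambda$ as $(t,\nu)$, we get
$$\eta(t,\nu)=\sum_k\beta_k(t,\nu)\,Hg\big(t-(q-k)T\big)\,e^{2\pi i\nu(q-k)T}, \tag{11}$$
with $q=\lfloor(t-t_0)/T\rfloor$ and unconditional convergence in $L^2(\mathbb R^2)$. The unitary map $\eta\mapsto h$ turns (11) into (8). ∎

For the corollary, (iv) holds and we may take $b^\lambda(z)=b^\gamma$ whenever $\lambda\equiv\gamma\in\Gamma$ modulo $L$. Multiply (11) by $\chi_{S_\gamma}$ and pass to impulse responses. On the strip where $\lfloor(t-t_0)/(LT)\rfloor=j$, the $k$th term of the result is the term of (9) with indices $k-jL$ and $\gamma$. Summing over the finite set $\Gamma$ proves the reindexed statement. On each strip the reindexing is a fixed permutation of the terms, and a bounded interval of delays meets only finitely many strips. This proves the other two statements. ∎

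### D. Proof of Theorem 2.3

Treat $\xi$ as an indeterminate and let $c=c(\xi)$. It suffices to show that any $K$ columns are independent over $\mathbb C(\xi)$. Each choice of $K$ columns then has a $K\times K$ minor that is a nonzero polynomial in $\xi$ with algebraic coefficients. That minor is also nonzero as a polynomial in $c_0,\dots,c_{K-1}$. There are finitely many choices of columns, so all the assertions follow.

Suppose, after clearing denominators, that
$$\sum_{(q,m)\in\Gamma}a_{q,m}(\xi)\,c^{(q,m)}=0,$$
where $\emptyset\ne\Gamma\subseteq\{0,\dots,L-1\}^2$ and the $a_{q,m}$ are nonzero polynomials. We show that $\#\Gamma>K$.

Below, $q$ ranges over the first coordinates occurring in $\Gamma$. Let $\ell_q$ be the number of pairs $(q,m)\in\Gamma$, and let $v_q$ be the least order of vanishing at $\xi=0$ among the corresponding $a_{q,m}$. Then
$$\sum_m a_{q,m}(\xi)\,\omega^{mn}=\xi^{v_q}\big(\varphi_q(n)+O(\xi)\big),$$
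where $\varphi_q$ is a nontrivial combination of at most $\ell_q$ distinct sequences $n\mapsto\omega^{mn}$. By Vandermonde's determinant,
$$\varphi_q\text{ does not vanish at }\ell_q\text{ consecutive integers.} \tag{12}$$
Row $p$ of the relation reads
$$\sum_q\xi^{v_q}\big(\varphi_q(p-q)+O(\xi)\big)\,c_{p-q}=0. \tag{13}$$
Shifting $p$ and all the $q$ by the same amount modulo $L$, we may assume that $q=0$ occurs and that $v_0$ is the smallest of the $v_q$.

For $0\le p<K$, let $M_p$ be the set of $q\le p$ that minimize $v_q+(p-q)^2$. The minimum is at most $v_0+p^2$. If $q>p$, then $c_{p-q}=c_{L+p-q}$ is either $0$ or $\xi^{n^2}$ with $n>p$, so that term of (13) vanishes to order greater than $v_0+p^2$. Taking in (13) the coefficient of the power given by the minimum yields
$$\sum_{q\in M_p}\varphi_q(p-q)=0. \tag{14}$$

The minimizers move to the right as $p$ increases:
$$\max M_{p-1}\le\min M_p\qquad(1\le p<K). \tag{15}$$
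Indeed, let $q\in M_{p-1}$ and $q'<q$. The difference $v_q+(s-q)^2-v_{q'}-(s-q')^2$ is strictly decreasing in $s$ and is at most $0$ at $s=p-1$. It is therefore negative at $s=p$, so $q'\notin M_p$.

By (15), the sets $I_q=\{p:\max M_p=q\}$ are intervals, possibly empty, that partition $\{0,\dots,K-1\}$. If $p-1$ and $p$ both lie in $I_q$, then (15) forces $M_p=\{q\}$, and (14) gives $\varphi_q(p-q)=0$. Thus $\varphi_q(p-q)$ vanishes at every $p\in I_q$ except possibly the first, and (12) gives $\#I_q\le\ell_q$. For $q=0$ it vanishes at the first point too, since $M_0=\{0\}$. Hence $\#I_0\le\ell_0-1$, and
$$K=\sum_q\#I_q\le\sum_q\ell_q-1=\#\Gamma-1. \qquad ∎$$

### E. Proof of the assertion in Example 2.8

Let $a_p=p^{-3/4}$ for $p\ge1$ and $a_p=0$ otherwise. Put $f(\nu)=\sum_pa_pe^{-2\pi i\nu p}\in L^2(0,1)$, and define $\eta(t,\nu)=e^{2\pi i\nu4^j}f(\nu)$ on the $j$th rectangle of $S$. Then $F(t,\nu)=f(\nu)$, so $Hg=a_p$ on $[p,p+1)$ by (3). The spreading function $y_k$ of the $k$th term of (9) equals $a_{4^j+k}e^{-2\pi i\nu k}$ on the $j$th rectangle.

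If the series converged unconditionally, the finite sums $\sum\theta_ky_k$ with $|\theta_k|\le1$ would be bounded in $L^2$. Consider the disjoint blocks
$$P_j=\{p-4^j:1\le p\le j^2/6\},\qquad j\le n,$$
and take $\theta_k=e^{2\pi ik/j}$ on $P_j$. On the $j$th rectangle we have $0<1/j-\nu\le j^{-2}$, so $P_j$ contributes a sum of modulus
$$\Big|\sum_{1\le p\le j^2/6}a_pe^{2\pi ip(1/j-\nu)}\Big|\ge\frac12\sum_{1\le p\le j^2/6}p^{-3/4}\ge\frac12\lfloor j^2/6\rfloor^{1/4}.$$
Later blocks contribute $0$ there. Earlier blocks contribute at most $j^34^{-3(j-1)/4}$, which tends to $0$. The rectangle has area $1/(j(j+1))$. So for some fixed $j_0$ the squared norm of the sum is at least a positive constant times $\sum_{j_0\le j\le n}1/(j+1)$, which is unbounded in $n$. ∎

### F. Proof of Corollaries 2.9 and 2.10

In Corollary 2.9 the translates of $R$ by $T\mathbb Z\times\Omega\mathbb Z$ are squares of side $L^{-1/2}$. Those meeting $S$ lie in its $\sqrt{2/L}$-neighborhood, whose area tends to $|S|$. So $\#\Lambda(z)\le K$ for large $L$. Once $\sqrt L$ exceeds the diameter of $S$, no two elements of $\Lambda(z)$ are congruent modulo $L$. Theorem 2.3 now gives (iv), and Theorem 2.4 applies. ∎

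In Corollary 2.10, suppose first that $2N\le L$. The difference of two members of $\mathcal H_N$ lies in a space $OPW^2(S)$ with $S$ satisfying (6). The constants in (10) do not depend on $S$, so $g$ identifies $\mathcal H_N$.

Now let $2N>L$. For $S=D$ the set $\Lambda(z)$ has $L^2\ge L+1$ elements a.e., so the construction in (i)⇒(iv) can be carried out with $\#\Gamma=L+1$. Split $\Gamma$ into two parts with at most $N$ elements each. This writes the resulting $H\ne0$ as $H_1-H_2$ with $H_1,H_2\in\mathcal H_N$ and $H_1g=H_2g$. ∎

## IV. Conclusion

The response of a Hilbert–Schmidt operator with integrable spreading function to a periodically weighted delta train lists the Fourier coefficients of the function $F=\sum_\lambda u_\lambda c^\lambda$. Parseval's identity then gives the characterization of identifiable supports, and the Fourier expansion of $F$ gives the reconstruction formulas. A count of consecutive zeros provides full spark weights for every period. We have not revisited the necessary sampling rate or the smooth and symplectic variants of the reconstruction formula in [11].
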